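# Sorted access to many lists from few copies of the data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Similarity search by rank aggregation keeps a table of $n$ records sorted in $m$ different orders and reads a short stretch of each. To deliver whole records without a disk seek per record, the standard solution stores $m$ copies of the table. We show that coding reduces the number of copies to about the $t$-th root of $m$, where $t$ is the number of seeks allowed per stretch.

Precisely, for all constants $t\ge2$, $\epsilon>0$ and $A\ge1$ there is a $\delta>0$ such that any $m\le n^\delta$ orders can be stored in the space of $O(m^{1/t+\epsilon})$ copies, with a main-memory directory the size of $O(\sqrt n)$ records. For every $p\ge m^{-A}$, any $pn$ consecutive records of any order are recovered exactly with $t$ seeks, which read the equivalent of $O(m^\epsilon p^{1/t}n)$ records.

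We also prove that the storage exponent is optimal. If each seek may read only a small constant fraction of the table's size, then every encoding needs $\Omega(m^{1/t})$ copies in the worst case, and layouts that merely replicate records need $\Omega(m)$. As consequences, the median rank and threshold algorithms run on our layout with $O(1)$ seeks per list, and the Katz–Trevisan bound for locally decodable codes has the right exponent over large alphabets.

## 1. INTRODUCTION

*Sorted access* is the basic operation of top-$k$ query processing. Informally, we are given a table of $n$ records and $m$ "voters," each of which orders the records by a coordinate, a projection, or some other key. A query places a cursor in some of the $m$ sorted lists and reads the entries nearby. Fagin, Kumar and Sivakumar [5] built a method for similarity search on this operation, using the aggregation algorithms of [6]. (Their approximation theorem was later corrected [2]; we do not use it.) They argued that a search method suits a database system when it takes little extra storage, makes few random accesses, and reads a small part of the data.

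These requirements pull against each other, because a table can be laid out on disk in only one order. If the lists hold identifiers, then fetching the records behind them costs a seek per record. The algorithm MEDRANK of [5] avoids this cost by never looking at the records. The threshold algorithm, which finds exact nearest neighbors, has to pay it. If the lists hold the records themselves, the seeks disappear, but the table is stored $m$ times. When the records are short and the keys are computed from them, even the lists of identifiers cost about as much as $m$ copies.

In this paper we determine how much storage a fixed number of seeks requires. For layouts that replicate records the answer is $\Theta(m)$ copies, however large the fixed number is. For layouts that may encode records, two seeks bring the answer down to about $\sqrt m$, three to about $\sqrt[3]m$, and so on.

The case of two seeks shows the idea. Keep $r$ copies of the table, and split copy $b$ into buckets by a hash function $h_b$. Cut the $m$ lists into short ranges, and give each range a distinct name $(z,b,v)$, where $v$ is a bucket of copy $b$. Put each record $x$ of that range in the group labeled

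$$\big(z;\ h_1(x),\dots,h_{b-1}(x),\ v,\ h_{b+1}(x),\dots,h_r(x)\big).$$

Each group receives records from $r$ ranges, one for each copy. In the displayed group, every record that came from one of the other $r-1$ ranges has $h_b$-value $v$. A reader who fetches bucket $v$ of copy $b$ therefore knows the whole group except for its own share, and a checksum as long as one share supplies the rest. We store the checksums in order of $z$, so that one more seek fetches them. Each checksum serves $r$ ranges, so the total space is about $r+m/r$ copies. We take $r=\sqrt m$.

Two further steps give the general result. First, the buckets of the $r$ copies are themselves sets of records to be retrieved, so we can encode them in the same way at the price of one more seek. Second, the number of groups above is exponential in $r$, which confines $m$ to about $\log^2 n$. We remove this restriction by letting the hash functions share their bits and by enlarging the buckets slightly.

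### 1.1 Storage and seeks

Throughout, the unit of space is one record, and a small directory is kept in main memory.

**Many lists (Theorem 5).** Fix $t\ge2$, $\epsilon>0$ and $A\ge1$, and let $m\le n^\delta$ for a suitable $\delta=\delta(t,\epsilon,A)>0$. Then $O(m^{1/t+\epsilon})$ copies suffice to retrieve any fraction $p\ge m^{-A}$ of consecutive entries of any list with $t$ seeks. The seeks read $O(m^\epsilon p^{1/t}n)$ units, and their addresses depend only on the list and the ranks requested.

**Few lists (Theorems 6 and 7).** For constant $m$ and large $n$, the bound is $6t\lceil m^{1/t}\rceil$ copies, and $p$ may be polynomially small in $n$. Alternatively, with $O(m/\epsilon)$ seeks, the table can stay in its given order and the whole index takes space $\epsilon n$.

**Lower bounds (Theorem 9).** Suppose that each seek reads at most $n/(500t^2)$ units. For some choice of the orders, every encoding that returns stretches of at least $8t\log n$ entries needs $\Omega(m^{1/t})$ copies, even if the seeks are adaptive. Replication needs $\Omega(m)$ copies.

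The amount read exceeds the size of the answer, and we do not prove that it is optimal. The constant $\delta$ is small, so the results are asymptotic.

### 1.2 Coding vs. replication

The theory of indexability [8] studies trade-offs between storage and access cost under the assumption that records are stored whole. It has been applied to $k$-nearest-neighbor search in [7]. Our results show that, for sorted access with few seeks, this assumption costs a polynomial factor in space. Dropping it is known to help for external-memory dictionaries [9] and, very recently, for external sorting [11]. Compressed secondary indexes [16] return identifiers rather than records. Function inversion saves space in reporting and in nearest neighbor search [4, 13], but spends at least one random access on each record found.

Our main tool comes from *coded caching*, introduced by Maddah-Ali and Niesen [12] for broadcast networks. The two-seek example is essentially the caching scheme of Yan et al. [21], with buckets in the role of caches and stored checksums in the role of broadcasts. Overlapping sets of coordinates appear in [19]. Schemes with polynomially many groups were obtained in [20] from the graphs of [1], for comparatively large caches. Our contributions are the use of caching as a disk layout, the recursion that attains the exponent $1/t$, and a scheme based on Nisan–Wigderson designs [15] that handles caches as small as any fixed inverse power of $m$. The lower bound for encodings is an application of the sampling method of [10, 17].

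### 1.3 Organization

Section 2 defines the model and gives the constructions. Section 3 proves the lower bounds. Section 4 gives the applications to aggregation and to locally decodable codes, and Section 5 concludes.

## 2. FRAMEWORK AND ALGORITHMS

We first show how one seek reduces any family of retrieval tasks to a smaller family. We then iterate the reduction and choose its parameters.

### 2.1 Coded layouts

#### 2.1.1 Preliminaries

Logarithms are to base 2, and $[r]=\{1,\dots,r\}$. A *word* is a string of $w$ bits. A *record* is a nonzero word, and a *database* $D$ is a set of $n$ records; records can be made distinct by including an identifier. A *voter* is a total order on records that can be evaluated on any two records in hand. Its *list* is $D$ sorted in that order.

A *layout* consists of an array of words on disk and a *directory* in main memory. A *seek* reads one contiguous run of the array. As usual in external memory, we do not charge for computation. Our layouts can be built in expected polynomial time and decoded in polynomial time, counting a comparison by a voter as one step. Once built, they never err.

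A *selection* is a set $Q$ of possible records whose membership test needs only the directory. Its *answer* is $D\cap Q$.

For an integer $1\le W\le n$ and $j\in[W]$, the $j$-th *$W$-window* of a list consists of the entries with rank in $\big((j-1)n/W,\ (j+1)n/W\big]$. A window has at most $3n/W$ entries, and each entry is in at most two windows. Any run of at most $n/W$ consecutive entries lies in a single window. If the directory holds the first and last records of a window, then the window is the answer to a selection.

We use the checksums of Minsky, Trachtenberg and Zippel [14]. Identify words with elements of $\mathrm{GF}(2^w)$. The *$\lambda$-checksum* of a multiset $X$ of records consists of the coefficients of $\xi,\dots,\xi^\lambda$ in $P_X(\xi)=\prod_{x\in X}(1+x\xi)$. It occupies $\lambda$ words.

**LEMMA 1 ([14]).** *Let $X$ be the multiset union of $Y$ and $Y'$, where $|Y'|\le\lambda$. Then $Y$ and the $\lambda$-checksum of $X$ determine $Y'$.*

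PROOF. The polynomial $P_Y$ has constant term 1, so we can compute $P_{Y'}=P_X/P_Y$ modulo $\xi^{\lambda+1}$. Since $P_{Y'}$ has degree at most $\lambda$, this gives all of it. Its roots are the inverses of the members of $Y'$. □

An *$(r,d,s,N)$-design* is a sequence of $d$-element sets $S_1,\dots,S_r\subseteq[N]$ with $|S_b\cap S_{b'}|\le s$ whenever $b\ne b'$. We write $c|_S$ for the restriction of a string $c$ to the positions in $S$, and put $V(d,s)=\sum_{i\le s}\binom di$.

#### 2.1.2 Trading one seek for storage

Fix an $(r,d,s,N)$-design and a map $h$ from words to $\{0,1\}^N$. For $b\in[r]$ and $v\in\{0,1\}^d$, define the *helper*

$$H_{b,v}=\{x:\ h(x)|_{S_b}\text{ differs from }v\text{ in at most }s\text{ positions}\}.$$

The helpers are selections once $h$ and the design are in the directory.

**LEMMA 2.** *Let $Q_{z,b,v}$, for $z\in[Z]$, $b\in[r]$ and $v\in\{0,1\}^d$, be selections whose answers have at most $L$ records each. Let $V\ge V(d,s)$, $\mu=L2^{d-N}$ and $\mu'=Vn2^{-d}$. Assume that*

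$$\mu\ge4Zr2^N\qquad\text{and}\qquad\mu'\ge4r2^d.$$

*Then there are a $\mathrm{GF}(2)$-affine map $h$ and $Z$ blocks of at most $2L2^d$ words each such that:*

*(a) the answer to every helper has at most $2\mu'$ records;*

*(b) block $z$ and the answer to $H_{b,v}$ determine the answer to $Q_{z,b,v}$.*

PROOF. For $z\in[Z]$, $c\in\{0,1\}^N$ and $b\in[r]$, define the *share*

$$X_{z,c,b}=\{x\in D\cap Q_{z,b,\,c|_{S_b}}:\ h(x)\text{ agrees with }c\text{ outside }S_b\}.$$

Choose $h$ uniformly among affine maps. Its values at distinct records are uniform and pairwise independent. The size of a share thus has mean and variance at most $\mu$, and by Chebyshev's inequality it exceeds $2\mu$ with probability at most $1/\mu$. Likewise, the answer to a helper has more than $2\mu'$ records with probability at most $1/\mu'$. There are $Zr2^N$ shares and $r2^d$ helpers, so with probability at least $1/2$ none is too large. Fix such an $h$. This gives (a).

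Let $X_{z,c}$ be the multiset union of $X_{z,c,1},\dots,X_{z,c,r}$. Block $z$ consists of the $\lfloor2\mu\rfloor$-checksums of $X_{z,c}$ for all $c$. It has at most $2^N\cdot2\mu=2L2^d$ words.

For (b), consider any $c$ with $c|_{S_b}=v$, and let $x\in X_{z,c,b'}$ with $b'\ne b$. The string $h(x)$ agrees with $c$ outside $S_{b'}$. Hence $h(x)|_{S_b}$ can differ from $v$ only on $S_b\cap S_{b'}$, and so $x\in H_{b,v}$. We can therefore list every share $X_{z,c,b'}$ with $b'\neq b$ by testing the records of $D\cap H_{b,v}$ against its definition. Lemma 1 now yields $X_{z,c,b}$. The union of these shares, over all $c$ with $c|_{S_b}=v$, is $D\cap Q_{z,b,v}$. □

The lemma assumes nothing about the selections beyond the sizes of their answers. In particular, it applies to its own helpers.

**THEOREM 3.** *Let $t\ge2$ and $\rho,g\ge1$ be integers, and put $G=2^g$ and $Z=\rho G$. Suppose that there is a $(\rho^{t-1},(t-1)g,s,N)$-design. Put $V=V((t-1)g,s)$, and assume that*

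$$n\ge4^{N+1}\rho^tG^2.\tag{1}$$

*Let $Q_y$, for $y\in[Z]^t$, be selections, not necessarily distinct, whose answers have at most $3n/G^t$ records each. Then there are $t$ arrays, each of $Z$ blocks of at most $6Vn/G$ words, such that blocks $y_1,\dots,y_t$ of the respective arrays determine the answer to $Q_y$. The arrays occupy at most $6t\rho Vn$ words. The directory needs, in addition, only the design and $t-1$ affine maps.*

PROOF. For $j=0,\dots,t-1$ we construct selections $Q^j_{y_{j+1},\dots,y_t}$ whose answers have at most $3Vn/G^{t-j}$ records. We start with $Q^0=Q$.

At step $j\ge1$, put $r=\rho^{t-j}$ and $d=(t-j)g$. Keeping $r$ sets of the design, and $d$ elements of each, gives an $(r,d,s,N)$-design with $V(d,s)\le V$. Since $r2^d=Z^{t-j}$, we may identify the tuples $(y_{j+1},\dots,y_t)$ with the pairs $(b,v)$.

Apply Lemma 2 to $Q^{j-1}$, with $z=y_j$ and $L=3Vn/G^{t-j+1}$. Its hypotheses follow from (1) and $d\le N$:

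$$\mu=\frac{3Vn}{G2^N}\ge4\rho^tG2^N\ge4Zr2^N,\qquad \mu'\ge\frac n{2^N}\ge4r2^d.$$

Its blocks have at most $2L2^d=6Vn/G$ words, and they form array $j$. Its helpers are the selections $Q^j$, whose answers have at most $2Vn/G^{t-j}$ records.

Array $t$ stores the answers to the $Z$ selections $Q^{t-1}_{y_t}$ in the clear, padded with zero words. To decode, start from block $y_t$ of this array and apply Lemma 2(b) for $j=t-1,\dots,1$. □

#### 2.1.3 Layouts for sorted lists

Storage grows with $V$, while condition (1) requires $N=O(\log n)$. The next lemma keeps both small.

**LEMMA 4.** *For all $t\ge2$, $\epsilon>0$ and $A\ge1$ there is a constant $C$ with the following property. Let $m\ge2$, $\rho=\lceil m^{1/t}\rceil$ and $G=2^g$, where $g\ge1$ and $G^t\le m^A$. Then there is a $(\rho^{t-1},(t-1)g,s,N)$-design with $V((t-1)g,s)\le m^\epsilon$ and $4^{N+1}\rho^tG^2\le m^C$.*

PROOF. Put $r=\rho^{t-1}$ and $d=(t-1)g$. Then $d\le A\log m$ and $r\le\rho^t\le2^tm\le m^{t+1}$. Choose $\gamma\in(0,1)$ with $A\log(1+\gamma)\le\epsilon/2$, and then $\beta>0$ with $\beta\log(1/\gamma)\le\epsilon/2$. For $s=\lfloor\beta\log m\rfloor$ we have

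$$V(d,s)\le\gamma^{-s}(1+\gamma)^d\le m^\epsilon.$$

Let $u=\lceil2^{(t+1+A)/\beta}\rceil$, so that $u^{s+1}\ge r2^d$. The fraction of strings in $[u]^d$ that agree with a given string in more than $s$ positions is at most $2^du^{-(s+1)}\le1/r$. We can therefore choose $r$ strings greedily so that any two agree in at most $s$ positions. Their graphs, as subsets of $[d]\times[u]$, form a design with $N=du\le uA\log m$. Take $C=2uA+A+t+3$. □

We can now prove the main theorem.

**THEOREM 5.** *For all $t\ge2$, $\epsilon>0$ and $A\ge1$ there is a $\delta>0$ such that the following holds. For every database of $n$ records and any $m$ voters, where $2\le m\le n^\delta$, there is a layout with $O(m^{1/t+\epsilon}n)$ words on disk and a directory of $O(\sqrt n)$ words. For every $k$, any $k$ consecutive entries of any list can be recovered with at most $t$ seeks, which read*

$$O\big(m^\epsilon p^{1/t}n\big)\text{ words},\qquad\text{where }p=\max(k/n,\ m^{-A}).$$

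*The positions read depend only on the list and the ranks requested. The implied constants depend only on $t$, $\epsilon$ and $A$.*

PROOF. Take $C$ from Lemma 4, applied with $\epsilon/2$, and let $\delta=1/\max(C,2A+2)$. Put $\rho=\lceil m^{1/t}\rceil$.

Store one plain copy of $D$. In addition, for each integer $g$ with $1\le g\le(A/t)\log m$, put $G=2^g$ and consider the $G^t$-windows of all the lists. There are $mG^t\le(\rho G)^t$ of them, each with at most $3n/G^t$ entries. Name them by distinct tuples in a fixed way, and give the unused tuples the empty selection. Condition (1) holds because $n\ge m^C$, so Theorem 3 applies with $V\le m^{\epsilon/2}$.

There are $O(\log m)$ values of $g$. The disk space is therefore $O(m^{1/t+\epsilon/2}n\log m)=O(m^{1/t+\epsilon}n)$. The directory holds the endpoints of the windows, the designs and the affine maps. These take $O(m^{A+1})=O(\sqrt n)$ words.

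Given a request, let $g=\lfloor(1/t)\log(1/p)\rfloor$. Then $k\le n/G^t$ and $1/G\le2p^{1/t}$. If $g=0$, read the plain copy. Otherwise the requested entries lie in one $G^t$-window, which we recover from $t$ blocks of at most $12m^{\epsilon/2}p^{1/t}n$ words each. Sorting the window gives the entries. □

When there are few lists, the factor $m^\epsilon$ can be dropped, and the saving in reading is still polynomial in $n$.

**THEOREM 6.** *Let $t\ge2$, $\rho=\lceil m^{1/t}\rceil$ and $n\ge16\rho^{2t}$, and fix $p$ with $n^{-1/(4\rho^{t-1})}\le p\le1$. For every database and any $m$ voters, there is a layout with at most $6t\rho n$ words on disk and a directory of $O(m/p+t\log n)$ words. Any run of at most $pn$ consecutive entries of a list can be recovered with $t$ seeks that read at most $12tp^{1/t}n$ words.*

PROOF. Use only $g=\lfloor(1/t)\log(1/p)\rfloor$ in the preceding proof; if $g=0$, a plain copy suffices. Take a design of disjoint intervals, so that $s=0$, $V=1$ and $N=\rho^{t-1}(t-1)g$. Then $4^NG^2\le G^{2t\rho^{t-1}}\le\sqrt n$ and $4\rho^t\le\sqrt n$. Thus (1) holds, and Theorem 3 gives the bounds. □

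#### 2.1.4 Leaving the table in place

With more seeks, pieces of the table itself can serve as helpers. The grouping below is related to the clique covers of [18]. For $t>8m/\epsilon+1$ it gives an index of fewer than $\epsilon n$ words.

**THEOREM 7.** *Fix $m\ge1$ and $t\ge2$, let $n$ be sufficiently large, and fix $p$ with $n^{-1/2}\le p\le1$. Suppose that $D$ is stored in an arbitrary order that may not be changed. For any $m$ voters there are an index of at most $8mn/(t-1)$ words and a directory of $O(1/p)$ words with the following property. Any run of at most $pn$ consecutive entries of a list can be recovered with $t$ seeks that read $O(p^{1/(t+1)}n)$ words.*

PROOF. Let $a=t-1$ and $G=\lfloor p^{-1/(t+1)}\rfloor$. We may assume that $G$ exceeds a large constant depending on $t$, since otherwise we can scan the table. Cut the table into $aG$ contiguous pieces $T_{j,i}$, for $j\in[a]$ and $i\in[G]$, with at most $2n/(aG)$ records each.

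We use the $\lfloor1/p\rfloor$-windows, which have at most $6pn\le6n/G^{t+1}$ entries each. Give every window an independent uniform name $(z,y_1,\dots,y_a)\in[G]^t$, and keep the names in the directory.

For $z\in[G]$, $c\in[G]^a$ and $j\in[a]$, consider the windows $Q$ whose name begins with $z$ and has $y_{j'}=c_{j'}$ for all $j'\ne j$. Let $X_{z,c,j}$ be the multiset union of their intersections with $T_{j,c_j}$. Each record lies in at most $2m$ windows, so $|X_{z,c,j}|$ has mean at most $\mu=4mn/(aG^t)$. It is a sum of independent terms between $0$ and $6n/G^{t+1}$. By the Chernoff bound it exceeds $2\mu$ with probability at most $e^{-G/(5t)}$. There are $aG^t$ such multisets and $G$ is large, so we can fix names for which none exceeds $2\mu$.

For every $(z,c)$, store the $\lfloor2\mu\rfloor$-checksum of the multiset union of $X_{z,c,1},\dots,X_{z,c,a}$. Ordered by $z$, these checksums form an index of at most $8mn/a$ words.

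To recover the window $Q$ named $(z,y)$, read the pieces $T_{1,y_1},\dots,T_{a,y_a}$ and the checksums for $z$. This takes $t$ seeks and $O(n/G)$ words. Given $j$ and $i$, let $c$ be $y$ with its $j$-th entry replaced by $i$. For $j'\ne j$, the multiset $X_{z,c,j'}$ is drawn from $T_{j',y_{j'}}$, so we can list it. Lemma 1 yields $X_{z,c,j}$, from which the membership test extracts $Q\cap T_{j,i}$. □

### 2.2 Summary of algorithms

We summarize the construction behind Theorems 5 and 6, for one window size.

**Algorithm CODEDLISTS**

*Pre-processing*

```
name the windows of the m lists by tuples y in [Z]^t; call them Q^0
for j = 1, ..., t-1 do:
    draw an affine map h_j until no share or helper is too large
    for each z in [Z] do:
        write the checksums of the groups X(z,c) as block z of array j
    let Q^j be the helpers defined by h_j
write the answers to Q^(t-1) as the blocks of array t
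```

*Query-processing*

```
find the name y of a window containing the requested entries
for j = 1, ..., t do: read block y_j of array j
let R be the set of records in the block from array t
for j = t-1, ..., 1 do:
    let (b,v) be the pair identified with (y_(j+1), ..., y_t)
    for each c whose restriction to S_b is v do:
        list the shares X(y_j,c,b') with b' != b, using R
        recover X(y_j,c,b) from the checksum
    replace R by the union of the recovered shares
sort R and output the requested entries
```

## 3. LOWER BOUNDS

Throughout this section we assume that

$$n\ge2^{16},\quad 2\le m\le n,\quad w\ge2\lceil\log(n+1)\rceil,\quad k\ge8t\log n,\quad 2\le\ell\le\frac n{500t^2},$$

where $t\ge1$ and $\ell$ are integers and $k$ divides $n$. A record consists of an identifier in $[n]$ and an arbitrary payload of $w'\ge w/2$ bits. Each identifier occurs once in the database, and each voter is a fixed permutation of the identifiers. We cut each list into $B=n/k$ *buckets* of $k$ consecutive entries. A bucket is *heavy* for a set $U$ of identifiers if it contains at least $k/(2t)$ members of $U$.

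**LEMMA 8.** *There are $m$ voters such that:*

*(a) any $2B$ buckets together contain more than $n/2$ distinct identifiers;*

*(b) for every set $U$ of $2\ell$ identifiers, the sum of $|Q\cap U|$ over the buckets $Q$ that are heavy for $U$ is less than $16\ell$.*

PROOF. Choose the permutations independently and uniformly. Any $I$ given positions in the lists all hold members of a given set $U$ with probability at most $(|U|/n)^I$.

For (a), there are at most $2^n$ sets of size at most $n/2$, and at most $(n^2)^{2B}\le2^{n/2}$ families of $2B$ buckets. Such a family has $2n$ positions. So (a) fails with probability at most $2^{3n/2}2^{-2n}<1/2$.

For (b), put $f=\ell/n$ and fix $U$. If the sum equals $I$, then at most $2tI/k$ buckets are heavy. They can be chosen in at most $(n^2)^{2tI/k}\le2^I$ ways. They contain at most $2tI$ positions, and the $I$ positions holding members of $U$ can be chosen in at most $(2et)^I$ ways. So the sum equals $I$ with probability at most $(8etf)^I\le f^{I/2}$. There are at most $(e/2f)^{2\ell}\le f^{-4\ell}$ sets $U$. Hence (b) fails with probability at most

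$$f^{-4\ell}\sum_{I\ge16\ell}f^{I/2}\le2f^{4\ell}<1/2.\qquad\square$$

Call a scheme *uncoded* if every word on disk is a record and every record reported must have been read. Such a scheme may know the locations of all records for free.

**THEOREM 9.** *Fix the voters of Lemma 8. Suppose that a deterministic scheme stores every database in $S$ words on disk, and recovers every bucket with at most $t$ possibly adaptive seeks of at most $\ell$ words each.*

*(a) If the directory has at most $n/16$ words, then $S\ge m^{1/t}n/256$.*

*(b) If the scheme is uncoded, then $S\ge mn/64$.*

PROOF. Cover the disk by $M=\lceil S/\ell\rceil$ *segments* of $2\ell$ words, starting at the multiples of $\ell$. Each seek stays within one segment.

(a) We may assume $S\le mn$, so that the name of a segment or of a bucket fits in a word. Let $\kappa=\lfloor n/(16\ell)\rfloor$. Then $\kappa\ge2t$ and $n/(32\ell)\le\kappa\le n/32$. We claim that

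$$M>\kappa\qquad\text{and}\qquad m\Big(\frac{\kappa}{2M}\Big)^t<2.\tag{2}$$

Assume not. Then for every database, some $\min(\kappa,M)$ segments contain all the words read for some $2B$ buckets. This is immediate if $M\le\kappa$. Otherwise, a random set of $\kappa$ segments serves a given bucket with probability at least $(\kappa/2M)^t$, and there are $mB$ buckets.

Describe the database by giving the directory, the contents and names of these segments, and the names of the $2B$ buckets. This takes at most

$$\Big(\frac1{16}+\frac18+\frac1{32}+\frac1{64}\Big)nw<\frac{nw'}2$$

bits. By running the query algorithm on this description, we recover more than $n/2$ records, by Lemma 8(a). Append the payloads of the others in order of identifier. We have now described each of the $2^{nw'}$ databases by a string of a fixed length less than $nw'$, which is impossible.

So (2) holds, and $M>\kappa m^{1/t}/4$. Therefore $S\ge M\ell/2\ge m^{1/t}n/256$.

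(b) For each segment, take the set of identifiers in it, enlarged to size $2\ell$ if necessary. Each bucket is covered by $t$ of these sets. The sets for which it is not heavy cover fewer than $k/2$ of its entries. Summing over all $mB$ buckets and applying Lemma 8(b) gives $mn/2\le16\ell M$. Hence $S\ge mn/32-\ell\ge mn/64$. □

The layouts of Theorem 5 satisfy these restrictions when $A>\epsilon t$, $k\le m^{-A}n$ and $m$ is large. So the exponent $1/t$ there cannot be improved. For fixed $t$ and small $p$, the space in Theorem 6 is optimal up to a constant factor.

## 4. APPLICATIONS

### 4.1 Aggregation without random access

Call a procedure *local* if it places a cursor at the position of the query in each list that it uses, reads outward from these cursors, and makes random accesses only to records that it has already met. The algorithms MEDRANK, OMEDRANK and L2TA of [5] are local. The last of these is the threshold algorithm of [6] for exact Euclidean nearest neighbors.

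**COROLLARY 10.** *Under the hypotheses of Theorem 5, there is a layout with the same space bounds on which every local procedure can be run with unchanged output. If the procedure uses $m'$ lists and reads at most $k$ entries of each, then it makes $O(m')$ seeks in all and reads*

$$O\big(m'm^\epsilon\max(k/n,m^{-A})^{1/t}\,n\big)$$

*words. Neither the lists used nor $k$ need be known in advance.*

PROOF. Apply Theorem 5 with $\epsilon/2$. Add every $k_0$-th entry of each list to the directory, where $k_0=\lceil m^{-A}n\rceil$. This takes $O(m^{A+1})=O(\sqrt n)$ words and locates each cursor to within $k_0$ ranks.

When a list is first used, fetch the entries within $2k_0$ ranks of the estimate. Whenever the procedure leaves the fetched interval, multiply its radius by $m^{\epsilon/2}$ and fetch again. Each list is fetched at most $2A/\epsilon+2$ times, and each interval has length $O(k_0+m^{\epsilon/2}k)$. Theorem 5 gives the stated cost. Whole records are fetched, so the random accesses are answered in memory. □

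### 4.2 Locally decodable codes

Katz and Trevisan [10] proved that a $t$-query locally decodable code from $\{0,1\}^n$ to $\Sigma^M$, with constant noise rate and constant decoding advantage, has $M=\Omega\big((n/\log|\Sigma|)^{t/(t-1)}\big)$. Much stronger bounds are known for small alphabets. For large alphabets, Theorem 3 shows that their exponent is the right one.

**COROLLARY 11.** *For all $t\ge2$ and $\epsilon>0$, and infinitely many $n$, there is a code from $\{0,1\}^n$ to $\Sigma^M$ with*

$$n^{\Omega(1)}\le M\le(n/\log|\Sigma|)^{t/(t-1)+\epsilon}.$$

*Each message bit can be decoded with $t$ queries, with error probability at most $t\eta$ when a fraction $\eta$ of the symbols is corrupted.*

PROOF. Let $\rho$ be a large power of two, and put $G=\rho^{t-1}$ and $m=Z=\rho^t$. Apply Lemma 4 with $A=t-1$ and a small $\epsilon'>0$, and let $n=m^{\lceil C\rceil+t}$. Turn message bit $x_i$ into the record $(i,x_i)$, which has $O(\log n)$ bits.

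Split $[n]$ into $Z^{t-1}=G^t$ equal parts, indexed by $(t-1)$-tuples of residues modulo $Z$. Let $Q_y$ select the part indexed by $(y_2-y_1,\dots,y_t-y_1)$. The symbols of the codeword are the $M=tZ=tG^{t/(t-1)}$ blocks of Theorem 3, each with the affine maps appended. Thus $\log|\Sigma|=O(m^{\epsilon'}n\log n/G)$, and the bound on $M$ follows for small $\epsilon'$.

To decode a bit, choose $y$ uniformly among the $Z$ tuples that select its part. Each $y_j$ is uniform in $[Z]$, so the probability of reading a corrupted block is at most $\eta M/Z=t\eta$. □

## 5. CONCLUSIONS

For up to $n^\delta$ lists, sorted access to whole records with $t$ seeks and sublinear reading costs $m^{1/t}$ copies of the table, up to a factor $m^\epsilon$. Replication costs $\Theta(m)$ copies. Theorem 3 uses nothing about sorted order, so it also applies to other families of selections within its size bounds, such as the lists of an inverted file.

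The main open question concerns the amount read. Our layouts take the $t$-th root of both the number of copies and the fraction retrieved, so the ratio of their logarithms does not improve. For this reason they do not improve the hashing trade-offs for Euclidean approximate nearest neighbors [3]. We do not know whether $m^\epsilon$ copies and a constant number of seeks are compatible with reading little more than the answer.
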